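# An energy threshold for passivity based sliding mode Load Frequency Control in strongly coupled, lightly damped networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper bounds the region of attraction of the sliding mode scheme for optimal Load Frequency Control of Trip, Cucuzzella, De Persis, van der Schaft and Ferrara. We fix an arbitrary connected network, with voltage and second order turbine-governor dynamics, and an arbitrary tuning of the controller. The susceptances are scaled by $\varepsilon^{-2}$, and the load damping is a sufficiently small positive multiple of $\varepsilon$. For small $\varepsilon$, a load step of order $\varepsilon$ that lifts a certain energy above a threshold starts an oscillation that never dies out. This holds for the suboptimal, twisting and super-twisting algorithms, because what they dissipate in the sliding variable is fed into the oscillation. The threshold is exact when the natural frequencies are rationally independent. For the suboptimal algorithm, the order of the damping is sharp as well. On the same networks, a linear law rejects load steps of a size independent of $\varepsilon$ within the same rate bound.

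**Index Terms**—Load Frequency Control, sliding mode control, passivity, region of attraction, inter-area oscillations.

## I. Introduction

After a change in demand, Load Frequency Control (LFC) has to restore the nominal frequency, and optimal LFC (OLFC) has to do so at minimal generation cost. Distributed solutions commonly rest on an incremental passivity property of the network [3]. A second order turbine-governor is not passive, and the designs in [4], [5] accommodate it under conditions on the parameters or on the available dissipation. Decentralized conditions for linearized models have been developed further in [6], [7].

Trip *et al.* [1] instead use the Suboptimal Second Order Sliding Mode (SSOSM) algorithm [2] to confine the turbine-governor to a manifold on which it is passive. Under a gain condition, they obtain local convergence for all parameter values. They report numerical evidence of a large region of attraction and leave its analysis open [1, Remark 12]. They also propose to compare other second order algorithms [1, Remark 7].

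Sliding mode loops are known to oscillate in the presence of parasitic actuator dynamics [8], or of an external periodic perturbation that exceeds the gain [9]. It is also classical that actuator lags [10] and rate limits [11] can cause oscillations. The oscillation studied here occurs in the nominal model with constant demand. Its mechanism resembles dissipation induced instability in mechanics [12]. We are not aware of an earlier outer bound on the region of attraction of the scheme in [1].

### A. Main contributions

We fix the controller and consider networks whose inter-area modes have frequencies of order $1/\varepsilon$ and whose load damping is of order $\varepsilon$. All results concern small $\varepsilon$.

1. We identify an energy of the network that *increases* by the amount that the sliding mode algorithms dissipate. If the damping is a small enough multiple of $\varepsilon$, a load step of order $\varepsilon$ that lifts this energy above a threshold $E^*$ defeats frequency regulation permanently (Theorem 1). This holds for every topology and tuning, and for three standard algorithms.
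2. For rationally independent natural frequencies, $E^*$ cannot be lowered. For the SSOSM algorithm, the failure disappears if the step is smaller, or the damping larger, by a suitable constant factor (Theorem 2). Thus a dissipation condition, which [1] does not need locally, is needed for recovery from these load steps.
3. The bound on the rate of the input is not the cause. A linear law respects that bound and rejects load steps larger by a factor of order $1/\varepsilon$ (Theorem 3).

### B. Outline

Sections II and III recall the network and the controller. Section IV introduces the energy, and Section V studies the dissipation of the algorithms. Section VI contains the main results. An example and conclusions follow in Sections VII and VIII.

## II. Nonlinear power network model

Consider $n\ge2$ control areas on a connected graph with line weights $b_{ij}>0$ and weighted Laplacian $L_b$. With $\eta_{ij}=\delta_i-\delta_j$, the model [1, (1)–(2)] reads

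$$
\begin{aligned}
\dot\delta&=f,\qquad J\dot f=-\varepsilon Df+P_t-P_d-F,\\
F_i&=\varepsilon^{-2}\textstyle\sum_j b_{ij}V_iV_j\sin\eta_{ij},\\
\tau_i\dot V_i&=(\overline E_{fi}-V_i)/X_i-\varepsilon^{-2}\textstyle\sum_j b_{ij}(V_i-V_j\cos\eta_{ij}),\\
T_t\dot P_t&=-P_t+P_g,\qquad T_g\dot P_g=-R^{-1}f-P_g+u .
\end{aligned}\tag{1}
$$

Here $f$ is the frequency deviation, $V$ the voltage, $P_t$ and $P_g$ the turbine and governor outputs, and $u$ the input. In the notation of [1], $J_i=T_{pi}/K_{pi}$, $X_i=X_{di}-X'_{di}$, $\tau_i=T_{Vi}/X_i$ and

$$B_{ij}=-\varepsilon^{-2}b_{ij},\qquad K_{pi}^{-1}=\varepsilon D_i .$$

The parameter matrices in (1) are positive and diagonal, and $\overline E_{fi}>0$. We write $d_-$ and $d_+$ for the smallest and largest $D_i/J_i$.

**Assumption 1 (Strong coupling and light damping).** The parameters in (1), other than $\varepsilon$, and those of the controller are independent of $\varepsilon$. The demand $P_d$ is constant and lies in a fixed compact set. The number $\varepsilon>0$ is sufficiently small, and is chosen after all other constants. ⋄

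Constants $C$ and the symbol $O(\cdot)$ are uniform in $\varepsilon$, in time, and over the solutions under consideration.

Let $\overline P$ minimize $\frac12P^T\mathcal QP+\mathcal R^TP$ subject to $\mathbb 1^T(P-P_d)=0$, where $\mathcal Q>0$ is diagonal.

**Objective 1 (OLFC).** $f(t)\to0$ and $P_t(t)\to\overline P$. ⋄

**Lemma 1 (Steady state).** *System (1) has a steady state with $f=0$, $P_t=P_g=u=\overline P$ and*

$$\overline\eta=\varepsilon^2\hat\eta,\qquad \overline V=v_0\mathbb 1+\varepsilon^2\hat V,\qquad v_0=\frac{\mathbb 1^TX^{-1}\overline E_f}{\mathbb 1^TX^{-1}\mathbb 1},$$

*where $\hat\eta$ and $\hat V$ are smooth in $(\varepsilon^2,P_d)$ up to $\varepsilon=0$.*

*Proof.* Substitute $\delta=\varepsilon^2\check\delta$ and $V=v\mathbb 1+\varepsilon^2\check V$, with $\check\delta,\check V\perp\mathbb 1$. The steady state equations extend smoothly to $\varepsilon^2=0$, where they become

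$$v^2L_b\check\delta=\overline P-P_d,\qquad L_b\check V+vX^{-1}\mathbb 1=X^{-1}\overline E_f .$$

This triangular system has a unique, nondegenerate solution, with $v=v_0$. The implicit function theorem applies. ∎

This steady state satisfies [1, Assumptions 2–4], since the left side of the voltage condition there tends to $1/X_i$. A tilde denotes the deviation from it. Let $L=v_0^2L_b$, and let $L_\varepsilon=L+O(\varepsilon^2)$ be the Laplacian with weights $b_{ij}\overline V_i\overline V_j\cos\overline\eta_{ij}$.

Put $J_\Sigma=\sum_iJ_i$ and $f_c=\mathbb 1^TJf/J_\Sigma$. Then $f=\mathbb 1f_c+\Pi f$, where $\Pi$ is the $J$-orthogonal projection onto $\mathcal H=\{y:\mathbb 1^TJy=0\}$. Define

$$\rho_1=|f_c|+|\tilde P_t|+\varepsilon^{-1}|\Pi f|+|\Pi\dot f|,\qquad \rho_2=\varepsilon^{-2}\big(|\tilde\eta|+|\tilde V|+|\dot V|\big).$$

**Lemma 2 (Angles and voltages).** *There are $\rho_0,C>0$ such that the following holds for any continuous input. If $\rho_2(0)\le\rho\le\rho_0$ and $\rho_1\le\rho$ on $[0,t_1)$, then on that interval $\rho_2\le C\rho$ and*

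$$|\dot F-\varepsilon^{-2}L_\varepsilon f|\le C\varepsilon(\rho_1+\varepsilon)\rho_2. \tag{2}$$

*If $t_1=\infty$, then also $\limsup\rho_2\le C\limsup\rho_1$.*

*Proof.* As long as $\rho_2\le1$, we have $\eta=O(\varepsilon^2)$. The frequency equation gives $\tilde F=O(\rho_1)$. By the mean value theorem, $\tilde F=\varepsilon^{-2}\check L\tilde\delta+O(|\tilde V|)$ for a Laplacian $\check L=L+O(\varepsilon^2)$. Hence $|\tilde\eta|\le C\varepsilon^2(\rho_1+|\tilde V|)$. The voltage equation becomes

$$\dot V=-\tau^{-1}(X^{-1}+\varepsilon^{-2}L_b)\tilde V+h,\qquad |h|\le C(|\tilde\eta|+\varepsilon^2|\tilde V|)\le C\varepsilon^2(\rho_1+|\tilde V|).$$

In a $\tau$-orthonormal eigenbasis it splits into equations $\dot\chi=-\lambda\chi+h_\lambda$, with $\lambda\ge\min_i(\tau_iX_i)^{-1}$. For each of them,

$$\lambda|\chi|\le\max\{\lambda|\chi(0)|,\sup|h_\lambda|\}\le|\dot\chi(0)|+\sup|h_\lambda| .$$

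Therefore $|\tilde V|+|\dot V|\le C(|\dot V(0)|+\sup|h|)$. Absorbing $\varepsilon^2\sup|\tilde V|$ into the left side gives $\rho_2\le C\rho$. For small $\rho_0$, the bound $\rho_2=1$ is thus never reached. The last claim follows in the same way from $\lambda\limsup|\chi|\le\limsup|h_\lambda|$.

Finally, differentiate $F$. The weights $b_{ij}V_iV_j\cos\eta_{ij}$ differ from those of $L_\varepsilon$ by $O(\varepsilon^2\rho_2)$, and $f_i-f_j=O(\varepsilon\rho_1)$. The terms containing $\dot V$ are $O(\varepsilon^2\rho_2)$. This gives (2). ∎

## III. Distributed sliding mode control

Let $M_1,M_3,T_\theta>0$ and $M_2\ge0$ be diagonal, and put $M=M_1^{-1}(M_2+M_3)$. Let $\mathcal L^{com}$ be the Laplacian of a connected undirected communication graph. The scheme of [1] uses

$$
\begin{aligned}
T_\theta\dot\theta&=-\theta+P_t-M^{-1}\mathcal Q\mathcal L^{com}(\mathcal Q\theta+\mathcal R),\\
\sigma&=M_1f+M_2P_t+M_3P_g-(M_2+M_3)\theta ,
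\end{aligned}\tag{3}
$$

with steady state $\theta=\overline P$. Each area steers its component of $\sigma$ to zero by one of the following *reaching laws*, with gain $W>0$. We omit the area index.

The SSOSM law [2], used in [1], is

$$\dot u=-\alpha W\operatorname{sgn}(\sigma-\tfrac12\sigma_M). \tag{4}$$

Here $\sigma_M$ is the value of $\sigma$ at the latest time with $\dot\sigma=0$, and equals $\sigma(0)$ before the first such time. Moreover, $\alpha=\alpha^*\in(0,1]$ if $(\sigma-\frac12\sigma_M)(\sigma_M-\sigma)$ is positive, and $\alpha=1$ if it is negative.

The twisting law [13] is

$$\dot u=-\alpha W\operatorname{sgn}\sigma, \tag{5}$$

with $\alpha=\alpha^*\in(0,1)$ if $\sigma\dot\sigma<0$, and $\alpha=1$ if $\sigma\dot\sigma>0$.

The super-twisting law [13] is

$$u=\zeta-k|\sigma|^{1/2}\operatorname{sgn}\sigma,\qquad \dot\zeta=-W\operatorname{sgn}\sigma,\qquad k>0. \tag{6}$$

On the switching sets we use the Filippov conventions $\operatorname{sgn}0=[-1,1]$ and $\alpha\in[\alpha^*,1]$. As in [1], solutions are taken to exist as long as they remain bounded. Uniqueness is not needed.

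Define

$$K=M_1(M_3T_t)^{-1},\qquad \Gamma=M_3(M_1T_g)^{-1},\qquad a_i=\Gamma_iW_i .$$

Eliminating $P_g$ by (3) gives

$$\dot P_t=K\big(M_1^{-1}\sigma-f-M(P_t-\theta)\big). \tag{7}$$

A *sliding motion* is a solution of (1), (3) with $\sigma\equiv0$. Under each of the three laws, it is a closed-loop solution as long as $|\dot u_i|\le W_i$ for all $i$.

Let $A_0$ be the matrix of the linear system in $(f_c,\tilde P_t,\tilde\theta)$ formed by $J_\Sigma\dot f_c=\mathbb 1^T\tilde P_t$, the first line of (3), and (7) with $\sigma=0$ and $f=\mathbb 1f_c$. The next lemma is the passivity argument of [1].

**Lemma 3 (Sliding motions).** *Every sliding motion on which $(\eta,f,V,P_t,\theta)$ is bounded achieves OLFC. The matrix $A_0$ is Hurwitz.*

*Proof.* Let

$$
\begin{aligned}
\mathcal S_1={}&\tfrac12f^TJf-\overline F^T\delta+\sum_i\frac{(V_i-\overline E_{fi})^2}{2X_i}+\sum_{\{i,j\}}\frac{b_{ij}}{2\varepsilon^2}(V_i^2+V_j^2-2V_iV_j\cos\eta_{ij}),\\
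\mathcal S_2={}&\tfrac12\tilde P_t^TK^{-1}\tilde P_t+\tfrac12\tilde\theta^TMT_\theta\tilde\theta .
\end{aligned}
$$

Since $\mathbb 1^T\overline F=0$, the angles enter only through $\eta$. On a sliding motion,

$$\dot{\mathcal S}_1+\dot{\mathcal S}_2=-\varepsilon f^TDf-\dot V^T\tau\dot V-(P_t-\theta)^TM(P_t-\theta)-\tilde\theta^T\mathcal Q\mathcal L^{com}\mathcal Q\tilde\theta .$$

On an invariant set where this vanishes, $f=0$, $\tilde P_t=\tilde\theta\in\operatorname{span}(\mathcal Q^{-1}\mathbb 1)$ and $\mathbb 1^T\tilde P_t=0$. Hence $\tilde P_t=0$, and LaSalle's principle gives the first claim.

For $A_0$, the derivative of $\frac12J_\Sigma f_c^2+\mathcal S_2$ consists of the last two terms above. If they vanish identically, then $P_t=\theta$ is constant. So $f_c=0$, and again $\tilde P_t=0$. ∎

## IV. Oscillation energy of the power network

Introduce the fast time $s=t/\varepsilon$, and let a prime denote $d/ds$. Put $y=\varepsilon^{-2}\Pi f\in\mathcal H$ and $\Lambda=J^{-1}L$, and note that $y''=\Pi\ddot f$. A *free oscillation* is a solution of $y''+\Lambda y=0$ in $\mathcal H$. The *natural frequencies* are the square roots of the $n-1$ eigenvalues of $\Lambda$ on $\mathcal H$.

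**Definition 1 (Oscillation energy and threshold).** Let

$$\mathcal E=\tfrac12y'^TLy'+\tfrac12(\Lambda y)^TJ\Lambda y .$$

The threshold $E^*$ is the largest value of $\mathcal E$ among the free oscillations with $|y_i''(s)|\le a_i$ for all $i$ and all $s\ge0$. ⋄

The form $\mathcal E$ is positive definite on $\mathcal H\times\mathcal H$ and constant along free oscillations. It is the usual swing energy, evaluated on the second derivative of the motion. Direct differentiation gives

$$(\Lambda y)^TJ\Lambda y=\mathcal E-\tfrac12(y^TLy')'+\tfrac12y^TL(y''+\Lambda y). \tag{8}$$

So $y''^TJy''$ has mean $\mathcal E$ along a free oscillation. The Cauchy–Schwarz inequality on $\mathcal H$ gives

$$|(\Lambda y)_i|\le a_i\sqrt{\mathcal E/E_*},\qquad E_*=\min_i\frac{a_i^2}{2(J_i^{-1}-J_\Sigma^{-1})}. \tag{9}$$

Consequently,

$$E_*\le E^*\le\textstyle\sum_iJ_ia_i^2 .$$

For two areas, $\mathcal H$ is a line and $E_*=E^*$.

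**Definition 2 (Initial size).** A solution has *initial size $r$* if, at $t=0$,

$$\rho_1+\rho_2+|\tilde\theta|+|\tilde u|\le r\varepsilon,\qquad|\sigma|\le r\varepsilon^2 .$$ ⋄

**Remark 1 (Load steps).** Suppose the closed loop is at its steady state when the demand jumps by $\Delta P=\varepsilon\Delta$. By Lemma 1, the resulting solution has initial size $O(|\Delta|)$. Since $y(0)=0$ and $y'(0)=-\Pi J^{-1}\Delta$,

$$\mathcal E(0)=\frac{v_0^2}{2}\sum_{\{i,j\}}|B_{ij}|\Big(\frac{\Delta P_i}{J_i}-\frac{\Delta P_j}{J_j}\Big)^2 . \tag{10}$$ ⋄

## V. Dissipation of the reaching laws

Put $\xi=\varepsilon^{-2}M_1^{-1}\sigma$ and $x=\xi-y$. Lemma 7 will show that an area using (4) or (5) obeys the auxiliary system

$$x''=w+e,\qquad \xi=x+y, \tag{11}$$

with a small error $e$. Here $w$ is the right side of (4) or (5), with $(\xi,a)$ in place of $(\sigma,W)$. An area using (6) obeys, with a rescaled $k>0$ independent of $\varepsilon$,

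$$x'=\nu-k|\xi|^{1/2}\operatorname{sgn}\xi,\qquad\nu'=-a\operatorname{sgn}\xi+e,\qquad \xi=x+y. \tag{12}$$

Where $\xi\neq0$, this is (11) with $w=-a\operatorname{sgn}\xi-\frac k2|\xi|^{-1/2}\xi'$.

In this section $y\in C^2$ and $e$ are arbitrary signals, and Lemmas 4 and 5 concern a single area. Define the *dissipation* by $q=-(w+a\operatorname{sgn}\xi)\xi'$ where $\xi\ne0$, and $q=0$ elsewhere. Let $N=|x|+x'^2+|\xi_M|$, where the last term is present only for the SSOSM law.

**Lemma 4 (Passivity of the reaching laws).** *For each of the three laws, $q\ge0$ almost everywhere, and*

$$\int_{s_1}^{s_2}y''x'\,ds=\int_{s_1}^{s_2}(q-e\xi')\,ds+\Big[\tfrac12\xi'^2+a|\xi|-\tfrac12y'^2\Big]_{s_1}^{s_2}. \tag{13}$$

*Proof.* Both (4) and (5) satisfy $|w|\le a$, and $w=-a\operatorname{sgn}\xi$ whenever $\xi\xi'>0$. To see the latter for (4), note that $\xi,\xi'>0$ implies $\xi>\xi_M$, so that $\xi>\xi_M/2$ and $\alpha=1$. These two properties give $q\ge0$. For (6), $q=\frac k2|\xi|^{-1/2}\xi'^2$.

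The continuous function $U=\frac12\xi'^2+a|\xi|$ satisfies $U'=-q+(y''+e)\xi'$ where $\xi\ne0$. On each component of $\{U>0\}$ the zeros of $\xi$ are isolated, so this identity can be integrated. Summing over the components and subtracting $\int y''y'$ gives (13). ∎

**Lemma 5 (Ultimate bounds).** *There are $e_0,C>0$, depending only on the law and its gains, with the following property. Suppose that $|e|\le e_0$ and $|y|,|y'|,|y''|\le Y$, with $Y\ge1$, on an interval starting at $s_0$. Then:*

*(i) $N\le C(N(s_0)+Y^2)$ on this interval.*

*(ii) On every subinterval $I$ that starts after $s_0+C(\sqrt{N(s_0)}+Y)$,*

$$N\le CY^2,\qquad\int_Iy''x'\,ds\le CY^{3/2}|I|+CY^2 .$$

*Proof.* For the SSOSM law we adapt the argument of [2]. Rescale so that $a=1$, and take $e_0=\alpha^*/4$, so that $|x''|\le2$. Call a time *stationary* if $\xi'=0$. At such a time $|x'|\le Y$.

*Step 1.* Suppose $N(s_1)\le p$, with $p\ge Y^2$, and that $(s_1,s_2)$ contains no stationary time. By symmetry let $\xi'<0$ there, so that $x'<Y$. While $\xi>\xi_M/2$ we have $x''\le-\frac34\alpha^*$, and this lasts at most $C\sqrt p$. Afterwards $x''\ge\frac34\alpha^*$, which is compatible with $x'<Y$ for a time at most $C\sqrt p$. Hence $s_2-s_1\le C\sqrt p$, and $N\le Cp$ on $[s_1,s_2]$.

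*Step 2.* Start at a stationary time with $\xi=p\ge p_0:=C'Y^2$, where $C'$ is large. During the next $4Y/\alpha^*$ time units, $\xi$ and $\xi_M$ equal $p+O(Y^2)$. Thus $x''\le-\frac34\alpha^*$, and $x'\le-2Y$ at the end of this period.

From then on $\xi$ decreases, with $-\frac54\alpha^*\le x''\le-\frac34\alpha^*$, until $\xi=\xi_M/2$. At that moment $x'^2\le\frac54p+O(Y^2)$. Then $x''\ge\frac34$ until the next stationary time, so $x$ falls by at most $\frac56p+O(Y^2)$. The next stationary value therefore lies between $-p/3-O(Y^2)$ and $p/2+O(Y^2)$. Its modulus is at most $3p/4$ if $C'$ is large. By Step 1, all this takes time at most $C\sqrt p$, with $N\le Cp$. The case $\xi\le-p_0$ is symmetric.

*Step 3.* Start from any time with $N\le p$, where $p\ge Y^2$. By Step 1 and repeated use of Step 2, a stationary time with $|\xi|\le p_0$ is reached within time $C\sqrt p$, and $N\le Cp$ on the way. Given any later time $s$, apply this statement just after the last such stationary time up to $s$. It yields $N(s)\le CY^2$.

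For the other two laws we use the homogeneity argument of [14]. For (12), use $|x|+\nu^2$ in place of $N$. The two are comparable up to an additive $O(Y)$. When $y=e=0$, both systems are globally uniformly finite-time stable [13]–[15]. Solution sets of Filippov inclusions depend upper semicontinuously on the right side [16, §§7–8]. Hence there are $T,C,e_0$ such that, if $|e|,|y|,|y'|\le e_0$, every solution with $N(0)\le1$ has $N\le C$ on $[0,T]$ and $N(T)\le\frac12$.

The dilation $(s,x,y)\mapsto(\sqrt p\,s,px,py)$ preserves the equations and the size of $e$. So a bound $N\le p$ is halved in time $T\sqrt p$ whenever $p\ge CY^2$. Since $y'$ does not occur in (12), there $p\ge CY$ suffices. Iteration gives the bounds on $N$, and the stronger ultimate bound $N\le CY$ for (12).

For (12), it follows that $|y''x'|\le CY^{3/2}$ on $I$. For the other laws, $\int_Iy''x'=[y'x']-\int_Iy'x''$, and $x''$ is bounded. ∎

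The next lemma concerns all areas together. It shows that above the threshold the algorithms dissipate at a positive rate, however irregular their switching.

**Lemma 6 (Strict dissipation).** *Let $E^*<E_-\le E_+$ and $N_0>0$. There are $S_0,\mu_0,\iota>0$ with the following property. On an interval $I$ of length $S_0$, let $y$ take values in $\mathcal H$, with*

$$E_-\le\mathcal E\le E_+,\qquad|y''+\Lambda y|\le\iota .$$

*Let each area obey (11) or (12), with $N_i\le N_0$ and $|e_i|\le\iota$. Then $\int_I\sum_iK_iq_i\,ds\ge\mu_0S_0$.*

*Proof.* Otherwise there is a sequence of such signals on $[0,j]$, with $\iota=1/j$ and total dissipation tending to zero. By the Arzelà–Ascoli theorem, along a subsequence $y^j\to y$ in $C^2_{loc}$ and $x^j\to x$ in $C^1_{loc}$. The limit $y$ is a free oscillation with energy at least $E_-$, and $x'$ is bounded. We show that $|y_i''|\le a_i$ for each $i$, contradicting $E_->E^*$. We drop the index $i$.

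*Super-twisting.* Since $\xi^j$ is uniformly bounded, $q^j\ge c\,((\xi^j)')^2$ almost everywhere, for some $c>0$. So $\xi$ is constant. A nonzero constant would give $x''\equiv a$ or $x''\equiv-a$, which is impossible. Hence $\xi\equiv0$, and $-y'=x'=\lim\nu^j$ has Lipschitz constant $a$.

*SSOSM and twisting.* Here $|x''|\le a$, so it suffices to prove $\xi\equiv0$. We first claim that

$$x''\le-\alpha^*a\quad\text{almost everywhere on }\{\xi>0\}. \tag{14}$$

For twisting this is immediate. For SSOSM, take a compact interval on which $0<\max\xi<2\min\xi$, and let $I^j$ be its subset on which $\xi^j<\xi_M^j/2$. For large $j$, this subset precedes the first stationary time of $\xi^j$ in the interval. Before that time $\xi^j$ is monotone and $\xi^j_M$ is constant, so $I^j$ is an interval. On it, $w^j=a$ and $q^j=2a|(\xi^j)'|$.

If $|I^j|\not\to0$, then $\xi'=0$ and $x''=a$ on a nondegenerate interval, so $y''=-a$ there. This is impossible, since $y''$ is analytic with mean zero. Outside $I^j$ we have $w^j\le-\alpha^*a$ almost everywhere, which proves (14).

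Now suppose $\xi(s_1)>0$. By (14) and the boundedness of $x'$, the function $\xi$ has a first zero $s_2>s_1$.

If $\alpha^*<1$, then $q^j\ge(1-\alpha^*)a|(\xi^j)'|$ wherever $\xi^j$ is positive with negative derivative. So $\xi$ cannot decrease on $(s_1,s_2)$, a contradiction.

If $\alpha^*=1$, then $\xi''=y''-a$ on $(s_1,s_2)$, so $\xi$ agrees there with a nonconstant entire function. Hence $\xi'<0$ on some $[s_3,s_2)$. Choose $s_3<s_4<s_5<s_2$ with $\xi(s_4)<\xi(s_3)/2$. For large $j$, $(\xi^j)'<0$ on $[s_3,s_5]$, and thus $\xi^j_M\ge\xi^j(s_3)$ there. It follows that $w^j=a$ on $[s_4,s_5]$, contradicting (14).

Negative values of $\xi$ are excluded by symmetry. ∎

## VI. Instability analysis and main result

We now show that the work $y''x'$ in (13) enters the energy balance of the network with a positive sign. The technique is first order averaging [17], carried out directly because the laws are discontinuous and may have memory. Let $z=\varepsilon^{-1}(f_c,\tilde P_t,\tilde\theta)$ and $\Lambda_\varepsilon=J^{-1}L_\varepsilon$.

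**Lemma 7 (Energy balance).** *Fix $D$, $r$ and $\overline E$. Along every closed-loop solution of initial size $r$, the following hold as long as $\mathcal E\le\overline E$.*

*(i) The quantities $z$, $N_i$ and $\rho_2/\varepsilon$ are $O(1)$, and $y''+\Lambda y=O(\varepsilon)$. Each area obeys (11) or (12) with $e_i=O(\varepsilon)$.*

*(ii) There is a function $H=\mathcal E+O(\varepsilon)$, with $H'=O(\varepsilon^2)$, such that, uniformly in $S$,*

$$\frac{H(s+S)-H(s)}{\varepsilon^2}=\int_s^{s+S}\big(y''^TKx'-y''^TDy''\big)+O(1+\varepsilon S). \tag{15}$$

*Proof.* Write $\ell(\cdot)$ for any linear map whose coefficients are constant in time and bounded in $\varepsilon$. Suppose for the moment that $|z|,|x|,|x'|\le R_0$. Since $M_1^{-1}\sigma-f=\varepsilon^2x-\mathbb 1f_c$, equations (1), (3) and (7) give

$$\dot P_t=\varepsilon^2Kx+\varepsilon\ell(z),\qquad\tilde P_g=\varepsilon\ell(z,\varepsilon x),\qquad\dot z=A_0z+\varepsilon\ell(z,x,y). \tag{16}$$

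Differentiating $\varepsilon^2x=M_1^{-1}M_3\tilde P_g+\varepsilon\ell(z)$ yields

$$x'=\varepsilon^{-1}\Gamma\tilde u+\ell(z,\varepsilon x,\varepsilon y).$$

The $s$-derivative $e$ of the last term is $O(\varepsilon)$. Inserting (4), (5) or (6) gives (11) or (12). The formula also bounds $N_i(0)$ in terms of $r$.

Next, $\rho_1=O(\varepsilon)$. Lemma 2 gives $\rho_2=O(\varepsilon)$ and $\dot F=L_\varepsilon y+O(\varepsilon^3)$. Also $\dot f=\varepsilon y'+\varepsilon\ell(z)+O(\varepsilon^2)$. Substituting in $y''=\Pi J^{-1}(\dot P_t-\varepsilon D\dot f-\dot F)$, we find

$$y''+\Lambda_\varepsilon y=\varepsilon\Lambda_\varepsilon Gz+\varepsilon^2\Pi J^{-1}(Kx-Dy')+O(\varepsilon^3),$$

where $G$ is a bounded constant matrix with range in $\mathcal H$.

Lemma 5(i) now bounds $N_i$ independently of $R_0$. By Lemma 3 and (16), $z=e^{A_0t}z(0)+O(\varepsilon)$. So if $R_0$ is large and $\varepsilon$ is small, the bound $R_0$ is never reached. This proves (i).

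By (16), $z'=O(\varepsilon)$ and $z''=O(\varepsilon^2)$. Hence $\hat y=y-\varepsilon Gz$ satisfies

$$\hat y''+\Lambda_\varepsilon\hat y=\varepsilon^2\Pi J^{-1}(Kx-Dy')+O(\varepsilon^3). \tag{17}$$

Take $H=\frac12\hat y'^TL_\varepsilon\hat y'+\frac12(\Lambda_\varepsilon\hat y)^TJ\Lambda_\varepsilon\hat y$. Since $L_\varepsilon\Pi=L_\varepsilon$,

$$H'=\hat y'^TL_\varepsilon(\hat y''+\Lambda_\varepsilon\hat y)=\varepsilon^2(\Lambda y')^T(Kx-Dy')+O(\varepsilon^3).$$

Integrating by parts and using $\Lambda y=-y''+O(\varepsilon)$ gives (15). ∎

On a window $[s,s+S]$, define the *drift* $\Theta=(H(s+S)-H(s))/(\varepsilon^2S)$.

**Lemma 8 (Drift of the energy).** *In the setting of Lemma 7, let $\gamma>0$ and $E^*<E_-\le E_+$. If $S$ is large and then $\varepsilon$ is small, every window satisfies the following, with $E=\mathcal E(s)$.*

*(a) $\Theta\le c_1(1+E)^{3/4}-d_-E$.*

*(b) $\Theta\le\gamma-d_-E$, if $\sigma\equiv0$ on the window.*

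*(c) $\Theta\ge\mu-d_+E$, if $E_-\le\mathcal E\le E_+$ on the window.*

*The constants $c_1$ and $\mu=\mu(E_-,E_+)>0$ do not depend on $D$, $r$ or $\overline E$.*

*Proof.* Call an error negligible if it becomes arbitrarily small when first $S$ is taken large and then $\varepsilon$ small. On the window, $\mathcal E=E+O(\varepsilon+\varepsilon^2S)$. By (8), the mean of $y''^TDy''$ lies between $d_-E$ and $d_+E$, up to a negligible error. It remains to estimate the mean of $y''^TKx'$.

On the window, $y$, $y'$ and $y''$ are bounded by $Y=c(1+E)^{1/2}$, where $c\ge1$ depends only on $J$ and $L$. As $N_i=O(1)$, Lemma 5(ii) applies after an initial part of bounded length, whose contribution to the mean is negligible. This gives (a).

If $\sigma\equiv0$, then $x=-y$, and $y''^TKx'$ is the derivative of a bounded function. This gives (b).

In case (c), after the initial part we have $N_i\le N_0:=Cc^2(1+E_+)$, with $C$ from Lemma 5. This $N_0$ is independent of $D$, $r$ and $\overline E$. Divide the rest of the window into intervals of length $S_0$ and a remainder, and apply Lemma 6. By Lemma 4, the mean of $y''^TKx'$ is at least $\mu_0$, up to a negligible error. Take $\mu=\mu_0/2$. ∎

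For this fixed $S$, the sequence $H_m=H(mS)$ moves in steps of size $O(\varepsilon^2)$, and $\mathcal E=H_m+O(\varepsilon)$ on the $m$-th window. Thus $\mathcal E$ cannot cross a fixed interval of energies against the sign of the drift in that interval.

**Theorem 1 (Main result: permanent loss of frequency regulation).** *Consider (1), (3) under Assumption 1, with each area using one of the laws (4)–(6). Let $E^*<E_0\le E_1$. There is $d_0>0$ with the following property. For every $D$ with $0<D\le d_0J$ and every $r$, there are $\varepsilon_0,C>0$ such that, for $\varepsilon\le\varepsilon_0$, every solution of initial size $r$ with $\mathcal E(0)\ge E_0$ satisfies*

$$E^*<\mathcal E\le C\quad\text{for all }t\ge0,\qquad\mathcal E\ge E_1\quad\text{for all }t\ge C/\varepsilon .$$

*The solution is bounded, but $f$ does not converge to zero.*

*Proof.* Put $E_-=(E^*+E_0)/2$ and $E_+=E_1+2$. With $\mu$ from Lemma 8, let $d_0=\mu/(2E_+)$.

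Given $D$ and $r$, choose $E_2>E_+$ above the energy of every state of initial size $r$. Take it so large that the right side of (a) is negative for all $E\ge E_2$, and set $\overline E=E_2+2$. Whenever $H_m\ge E_2+1$, we have $H_{m+1}<H_m$. Hence $\mathcal E\le E_2+1+O(\varepsilon)<\overline E$. Lemmas 7 and 8 therefore apply for all time, and the solution is bounded.

Whenever $(E_-+E_0)/2\le H_m\le E_1+1$, part (c) gives

$$H_{m+1}\ge H_m+\tfrac12\mu S\varepsilon^2 .$$

Since $H_0\ge E_0-O(\varepsilon)$, the sequence never falls below $E_0-O(\varepsilon)$. After $O(\varepsilon^{-2})$ windows, that is, after a time $t=O(1/\varepsilon)$, it stays above $E_1+1-O(\varepsilon^2)$. This proves the bounds on $\mathcal E$.

If $f\to0$, then $y\to0$. As $y''$ is bounded, also $y'\to0$. Then $\mathcal E\to0$, a contradiction. ∎

**Remark 2 (Comparison with [1]).** Theorem 1 does not contradict the result of [1], which is local and presupposes the bound [1, (32)] on the perturbation of $\ddot\sigma$. It shows that a violation of this bound need not be transient. By (13) and (15), the network gains the weighted dissipation $\sum_iK_iq_i$ of the reaching laws. The damping supplied by the passive sliding motion is of higher order in $\varepsilon$, and so is the effect of the droop. ⋄

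We next show that the hypotheses on the energy and on the damping are sharp.

**Theorem 2 (Sharpness).** *Consider (1), (3) under Assumption 1, and fix $D>0$ and $r$. The following hold for small $\varepsilon$.*

*(i) Let the natural frequencies be rationally independent, as is automatic for $n=2$, and let $0<\vartheta<1$. Consider a sliding motion of initial size $r$. Suppose that the free oscillation with data $(y(0),y'(0))$ satisfies $|y_i''|\le\vartheta a_i$ for all $i$ and $s\ge0$. Then the sliding motion is a closed-loop solution for all time, under any of (4)–(6), and achieves OLFC. For large $r$, such motions exist with $\mathcal E(0)=\vartheta^2E^*$.*

*(ii) Let all areas use (4), and put $\kappa=\min_i\min\{\alpha_i^*,(3-\alpha_i^*)/4\}$. If $E_0<\kappa^2E_*$, every solution of initial size $r$ with $\mathcal E(0)\le E_0$ achieves OLFC.*

*(iii) Let all areas use (4). There is $d_1$, independent of $r$, such that for $D\ge d_1J$ every solution of initial size $r$ achieves OLFC.*

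*Proof.* (i) On a sliding motion $x=-y$, so $\Gamma\dot u=-y''-e$. The motion is therefore a closed-loop solution as long as $|y_i''+e_i|\le a_i$ for all $i$. We work on such an initial interval, with $\overline E=E^*+1$.

Let $\phi_l$ be $J$-orthonormal eigenvectors of $\Lambda_\varepsilon$ in $\mathcal H$, with eigenvalues $\lambda_l$. Put $\chi_l=\phi_l^TJ\hat y$ and $h_l=\frac12(\chi_l'^2+\lambda_l\chi_l^2)$. By (17),

$$h_l'=-\varepsilon^2\chi_l'\,\phi_l^T(K\hat y+D\hat y')+O(\varepsilon^3).$$

On a window of fixed length $S$, the $\chi_l$ are within $o(1)$ of sinusoids with distinct frequencies. Hence $\chi_l'^2$ has integral $h_lS+O(1)$, and all other products above have integral $O(1)$, with constants independent of $S$. So

$$h_l(s+S)-h_l(s)\le\varepsilon^2\big(C-d_-Sh_l(s)\big),$$

and consequently $h_l\le\max\{h_l(0),C/(d_-S)\}+o(1)$. Moreover,

$$|y_i''|\le\textstyle\sum_l|(\phi_l)_i|\sqrt{2\lambda_lh_l}+o(1),\qquad \mathcal E=\sum_l\lambda_lh_l+o(1).$$

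By Kronecker's theorem, the first sum at $s=0$ equals, up to $o(1)$, the supremum of $|y_i''|$ along the free oscillation. For large $S$ and small $\varepsilon$, we obtain $|y_i''+e_i|\le(1+\vartheta)a_i/2$ and $\mathcal E\le E^*$. The interval is thus infinite, and Lemma 3 applies.

For the last claim, scale a maximizer in Definition 1 by $\vartheta$. Its data are realized by

$$\tilde\eta=0,\quad\tilde V=\tilde\theta=0,\quad f=\varepsilon^2y(0),\quad\tilde P_t=\varepsilon Jy'(0)+\varepsilon Df,$$

with $P_g$ and $u$ determined by $\sigma=\dot\sigma=0$. The initial size is bounded independently of $\varepsilon$.

(ii) Choose $E_0<E'<E''<\kappa^2E_*$. While $\mathcal E\le E''$, inequality (9) gives $|y_i''+e_i|\le\Phi_i$, for constants $\Phi_i<\kappa a_i$. This is the gain condition of [2] for $\xi_i''=w_i+y_i''+e_i$. Under it, the moduli of successive stationary values of $\xi_i$ contract by a fixed factor. The origin is reached in a time bounded in terms of the initial data, and is not left [2].

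As $N_i=O(1)$, the energy changes by $O(\varepsilon)$ before $\sigma\equiv0$ is reached. Afterwards, Lemma 8(b) with $\gamma<d_-E'$ keeps $\mathcal E$ below $E''$. Lemma 3 applies.

(iii) Put $E_0=\kappa^2E_*/2$. Choose $d_1$ such that $c_1(1+E)^{3/4}-d_1E\le-1$ for all $E\ge E_0/2$. Take $\overline E$ one unit above the largest energy of initial size $r$. By Lemma 8(a), $\mathcal E$ stays below $\overline E$ and is at most $E_0$ at some time. From that time on, the argument of (ii) applies. ∎

The laws (4) and (5) impose $|\dot u_i|\le W_i$. The last result shows that much larger load steps can be rejected within this bound.

**Theorem 3 (A linear reaching law).** *Consider (1), (3) under Assumption 1, with $u=\theta-\beta\sigma$. There is $\beta>0$, independent of $D$ and $\varepsilon$, with the following property. For every $D>0$ there are $\overline\Delta,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, the response to every load step with $|\Delta P|\le\overline\Delta$ achieves OLFC and satisfies $|\dot u_i|\le W_i$.*

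*Proof.* Let $Z_0=(f_c,\tilde P_t,\tilde\theta)$, $Z=(Z_0,\tilde P_g)$ and $g=\varepsilon^{-1}\Pi f$. Then

$$\dot Z=A_1Z+\varepsilon\ell(Z,g),$$

where $A_1$ is obtained by setting $f=\mathbb 1f_c$ and dropping the damping. In the coordinates $(Z_0,\sigma)$, the system $\dot Z=A_1Z$ reads

$$\dot Z_0=A_0Z_0+O(|\sigma|),\qquad\dot\sigma=-\beta M_3T_g^{-1}\sigma+O(|Z_0|+|\sigma|),$$

with constants independent of $\beta$. Adding $|\sigma|^2$ to a strict quadratic Lyapunov function of $A_0$ shows that $A_1$ is Hurwitz for large $\beta$. Fix such a $\beta$.

Let $\rho=|Z|+\rho_1+\rho_2$, and work on an initial interval where $\rho\le\rho_0$. We have $g''=\varepsilon\Pi J^{-1}(\dot P_t-\varepsilon D\dot f-\dot F)$, $Z'=O(\varepsilon\rho)$ and $Z''=O(\varepsilon^2\rho)$. As in Lemma 7, a substitution $\hat g=g-\varepsilon GZ$ removes the terms linear in $Z$. By (2), what remains is

$$\hat g''+\varepsilon^2\Pi J^{-1}D\hat g'+\Lambda_\varepsilon\hat g=O\big(\varepsilon^2(\rho+\varepsilon)\rho\big).$$

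The Lyapunov function $\hat g'^TJ\hat g'+\hat g^TL_\varepsilon\hat g+\varepsilon^2d_-\hat g^TJ\hat g'$ shows that the homogeneous flow is bounded by $Ce^{-c\varepsilon^2s}$, for some $c>0$. Variation of constants for $Z$ and $\hat g$, followed by Lemma 2, gives

$$\overline\rho\le C\rho(0)+C(\overline\rho+\varepsilon)\overline\rho,\qquad\overline\rho=\sup\nolimits_{[0,t]}\rho .$$

If $\rho(0)$ and $\varepsilon$ are below fixed constants, continuity yields $\rho\le2C\rho(0)$ for all time. The same estimates for $\rho_\infty=\limsup\rho$ give $\rho_\infty\le C(\rho_\infty+\varepsilon)\rho_\infty$, so $\rho_\infty=0$.

Finally, $\dot u=\dot\theta-\beta\dot\sigma=O(\rho)$, and a load step has $\rho(0)=O(|\Delta P|)$ by Lemma 1. ∎

## VII. Case study

Take two identical areas with inertia $J$, and the SSOSM law with $\alpha^*=1$ as in [1]. The inter-area frequency is $\Omega=v_0\sqrt{2|B_{12}|/J}$, and $E_*=E^*=Ja^2$. For a load step $\Delta P$ in one area, (10) gives

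$$\frac{\mathcal E(0)}{E^*}=\Big(\frac{\Delta P}{\Delta P^*}\Big)^2,\qquad\Delta P^*=\frac{2JM_3W}{M_1T_g\,\Omega}.$$

The ratio $D/J$ is a fixed multiple of $\Omega/T_p$. Hold $J$, $\Delta P/\Delta P^*$ and $\Omega/T_p$ fixed, and let $\Omega$ be large. The theorems give the following.

| Load step | Damping | Outcome |
|---|---|---|
| $\lvert\Delta P\rvert<\Delta P^*/2$ | any $\Omega/T_p$ | OLFC is achieved |
| $\lvert\Delta P\rvert>\Delta P^*$ | $\Omega/T_p$ small enough | permanent oscillation |
| any fixed multiple of $\Delta P^*$ | $\Omega/T_p$ large enough | OLFC is achieved |

The first row is the gain condition [1, (35)], applied to the oscillation that the step excites. The second row shows that, in this regime, the condition cannot be relaxed by more than a factor of two, even if only eventual frequency regulation is required. The critical step $\Delta P^*$ decreases as the line becomes stronger.

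These statements are asymptotic, and the compactness argument of Lemma 6 gives no numerical value for $d_0$ or $\varepsilon_0$. The data of area 1 and line $\{1,2\}$ in [1] give $\Omega\approx8$, which is not large compared with $1/T_g=12.5$. We make no claim about that particular simulation.

## VIII. Conclusions

For a fixed controller, the local OLFC guarantee of [1] cannot be extended to load steps of a size independent of the network. In the strongly coupled, lightly damped regime, the three reaching laws transfer their dissipation to the inter-area modes, and frequency regulation is lost above the energy $E^*$. This threshold is exact for rationally independent natural frequencies. The exact critical load step within the factor of two left in Section VII remains open, as do explicit bounds at moderate line strengths.
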